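\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of Optimal Adaptation Time\\ for Renewal Utility Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a controller that processes tasks in succession and wants a large value of a concave utility of its reward per unit time. Neely recently gave a layered algorithm that comes within $O(\epsilon)$ of optimal utility on every i.i.d. block of at least $1/\epsilon^2$ tasks, without knowing the distribution or the start of the block. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. After scaling, the algorithm is a single projected iteration. We track its squared distance to a point built from a supergradient at the reward rate it actually achieves. Expanding one inner product then gives the utility gap directly. The proof includes the queue bounds whose proof was omitted from the original paper, and it also yields a high-probability guarantee.
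\end{abstract}

\section{Introduction}

Consider a sequence of tasks $k\in\{1,2,3,\ldots\}$, each beginning when its predecessor ends. Task $k$ comes with a random matrix $M[k]$ whose rows list the ways it can be processed. After seeing this matrix, the controller picks a row $(T[k],R[k])$. The task then lasts $T[k]$ units of time and earns the reward vector $R[k]\in\mathbb{R}^n$.

\subsection{Optimal utility and the block i.i.d. model}

For a block of tasks $\{k_0,\ldots,k_0+m-1\}$, write
$$T_{av}=\frac1m\sum_{k=k_0}^{k_0+m-1}T[k],\qquad R_{av}=\frac1m\sum_{k=k_0}^{k_0+m-1}R[k].$$
Suppose the matrices in the block are i.i.d. Let $\psi$ be a concave utility of the reward rate, and let $\psi^*$ be the best utility available under their distribution. The main result of Neely \cite[Theorem 2]{neely-utility} is that his layered algorithm satisfies
\begin{equation}\label{eq:goal}
\psi\left(\frac{\expect{R_{av}}}{\expect{T_{av}}}\right)\geq\psi^*-O(\epsilon)\qquad\mbox{whenever } m\geq 1/\epsilon^2,
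\end{equation}
no matter what happened before task $k_0$.

The proof in \cite{neely-utility} has two stages. The first bounds the utility of auxiliary variables. It multiplies a drift-plus-penalty inequality by one auxiliary variable, applies a pushback lemma, divides by the previous value of that variable, and corrects for the mismatch. The second stage transfers this bound to the real rewards, using a weighted Jensen inequality and time average consequences of the queue updates. The rate \eqref{eq:goal} also needs $O(1/\epsilon)$ queue bounds, which are stated there without proof.

We replace both stages by one computation. The idea is to center the Lyapunov function at a point chosen so that its drift already contains the gap in \eqref{eq:goal}. Theorem~\ref{thm:main} obtains \eqref{eq:goal} in this way from three short lemmas, the last of which proves the queue bounds.

The theorem in \cite{neely-utility} also lists six explicit error terms and asserts that $1/\epsilon^2$ is optimal. Sections~\ref{sec:explicit} and~\ref{sec:converse} cover these two claims, and the former corrects two slips in the printed formulas. Neither section is needed for \eqref{eq:goal}.

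\subsection{Prior work}

The algorithm and theorem are due to Neely \cite{neely-utility}, whose proof is the only earlier one known to us. That work builds on his algorithm for a scalar reward with constraints \cite{neely-adaptive} and on the virtual queue method \cite{sno-text}. The $\Omega(1/\epsilon^2)$ converse is from \cite{neely-jmlr}, which also contains the scalar form of Lemma~\ref{lem:score}.

The tools used here are standard. Inequality \eqref{eq:proj} underlies online gradient descent \cite{zinkevich}, and it is applied jointly to primal and dual variables in saddle point methods \cite{njls}. Huang and Neely \cite{huang-neely} study queues through their distance to a Lagrange multiplier. Agrawal and Devanur \cite{agrawal-devanur} handle a concave function of an average, without variable durations, by comparing with the best dual vector in hindsight. Our choice of supergradient is an instance of that idea. The observation that a large queue drives a projected variable to its boundary, where the queue stops growing, is used by Yu and Neely \cite{yu-neely}; see also \cite{neely-adaptive}.

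The contribution of this paper is the choice of center \eqref{eq:center} for the renewal algorithm, the resulting identity \eqref{eq:identity}, and a one-step form of the boundary argument in Lemma~\ref{lem:bounded}.

\subsection{Notation}

The norm $\norm{\cdot}$ is Euclidean, and vector inequalities are entrywise. A \emph{constant} depends only on the data $t_{min},t_{max},\Theta,\psi,\beta$ of Section~\ref{sec:model}. In particular, it does not depend on $\epsilon$, the block, or the distribution of the tasks. The same holds for the constants in $O(\cdot)$.

\section{Preliminaries}

Let $X$ be a product of closed intervals, possibly unbounded. Let $\Pi_X$ be the projection onto $X$, which clips each coordinate to its interval. Clipping cannot increase the distance to a point of $X$. Hence, if $\epsilon>0$, $x^*\in X$, and $x^+=\Pi_X(x+\epsilon g)$, then expanding $\norm{x+\epsilon g-x^*}^2$ gives
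\begin{equation}\label{eq:proj}
\frac{\norm{x^+-x^*}^2-\norm{x-x^*}^2}{2\epsilon}\leq g^{\top}(x-x^*)+\frac{\epsilon}{2}\norm{g}^2 .
\end{equation}

\section{Problem formulation}\label{sec:model}

The assumptions are those of \cite{neely-utility}.

\subsection{Boundedness assumptions}

Each matrix has a finite, positive number of rows. There are numbers $0<t_{min}\leq t_{max}$ and a compact box $\Theta=[\theta_{min},\theta_{max}]\subseteq\mathbb{R}^n$ such that every row $(T,R)$ satisfies
$$t_{min}\leq T\leq t_{max},\qquad R/T\in\Theta.$$
(In \cite{neely-utility} this box is computed from bounds on $R$.) Averaging $T\theta_{min}\leq R\leq T\theta_{max}$ shows that both $R_{av}/T_{av}$ and $\expect{R_{av}}/\expect{T_{av}}$ lie in $\Theta$.

\subsection{Utility function}

The utility $\psi:\Theta\rightarrow\mathbb{R}$ is continuous, concave, and nondecreasing in each entry. It may be nonsmooth. For a fixed $\beta\in\mathbb{R}^n$, every $z\in\Theta$ has a supergradient $\psi'(z)$ with
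\begin{equation}\label{eq:super}
0\leq\psi'(z)\leq\beta,\qquad \psi(\theta)\leq\psi(z)+\psi'(z)^{\top}(\theta-z)\quad\forall\theta\in\Theta.
\end{equation}

\subsection{Stochastic model}

Let $H[k]$ consist of all matrices and decisions before task $k$. Fix a block $\{k_0,\ldots,k_0+m-1\}$. For each $k$ in the block, $M[k]$ is independent of $H[k]$ and has the same unknown distribution. The matrices before the block are arbitrary, subject to the bounds above.

Consider a randomized rule that selects a row $(T^*[k],R^*[k])$ using only $M[k]$ and fresh randomness. For $k$ in the block, its mean is a fixed vector:
\begin{equation}\label{eq:rule}
\expect{(T^*[k],R^*[k])\mid H[k]}=(t^*,r^*).
\end{equation}
Put $\theta^*=r^*/t^*\in\Theta$ and $\psi^*=\psi(\theta^*)$. The benchmark of \cite{neely-utility} is the rule with the largest $\psi^*$. Our performance bounds hold for every rule with the same constants, so they do not rely on the existence of a maximizer.

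\section{Algorithm}

\subsection{Layered algorithm}

Fix $\epsilon>0$ and put $\gamma_{min}=1/t_{max}$, $\gamma_{max}=1/t_{min}$. The algorithm of \cite{neely-utility} keeps virtual queues $Q[k]\in[0,\infty)^n$ and $J[k]\in\mathbb{R}$, and an auxiliary variable $\gamma[k]\in[\gamma_{min},\gamma_{max}]$. It starts from $Q[1]=0$, $J[1]=0$, $\gamma[0]=\gamma_{max}$. We use the scaled queues
$$q[k]=\epsilon Q[k],\qquad j[k]=\epsilon J[k].$$
When a single task $k$ is under discussion, we drop the index $k$ and write
$$\gamma=\gamma[k-1],\qquad\gamma^+=\gamma[k],\qquad q^+=q[k+1],\qquad j^+=j[k+1].$$
The steps for task $k$ are as follows, with ties broken by a fixed measurable rule.
\begin{itemize}
\item Layer 1: Pick $\theta\in\Theta$ that maximizes $\psi(\theta)-q^{\top}\theta$.
\item Layer 2: Pick the row $(T,R)$ of $M[k]$ that maximizes the \emph{score}
\begin{equation}\label{eq:score}
s=T(\psi(\theta)-j)-q^{\top}(T\theta-R).
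\end{equation}
\item Layer 3: Obtain $\gamma^+$ by clipping $\gamma+\epsilon s/\gamma$ to $[\gamma_{min},\gamma_{max}]$.
\item Queues: Set $q^+=\max\{q+\epsilon(T\theta-R),0\}$ entrywise, and $j^+=j+\epsilon(T-1/\gamma^+)$.
\end{itemize}
In the notation of \cite{neely-utility}, $s=-\epsilon d[k]$ and $\alpha=1/\epsilon$, which is the value of $\alpha$ in its main theorem.

The three updates form one projected step. Define
$$x[k]=(q,\ j,\ \gamma),\qquad g[k]=\left(T\theta-R,\ \ T-\frac{1}{\gamma^+},\ \ \frac{s}{\gamma}\right).$$
Then
$$x[k+1]=\Pi_X(x[k]+\epsilon g[k]),\qquad X=[0,\infty)^n\times\mathbb{R}\times[\gamma_{min},\gamma_{max}].$$
Both $x[k]$ and $\theta[k]$ are determined by $H[k]$. The queues have bounded increments, so all expectations below are finite.

\subsection{Key inequality}

The i.i.d. assumption is used only through the following lemma.

\begin{lem}\label{lem:score}
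For $k$ in the block, the variable $N[k]=(\psi^*-j-s/t^*)/\gamma$ satisfies $\expect{N[k]\mid H[k]}\leq0$.
\end{lem}

\begin{IEEEproof}
The chosen row scores at least as much as $(T^*[k],R^*[k])$. By \eqref{eq:rule}, and then by Layer 1,
$$\expect{s\mid H[k]}\geq t^*\left(\psi(\theta)-q^{\top}\theta+q^{\top}\theta^*-j\right)\geq t^*(\psi^*-j).$$
The claim follows because $\gamma$ is positive and determined by $H[k]$.
\end{IEEEproof}

\section{Performance analysis}

Fix $z\in\Theta$, to be chosen later, and let $p=\psi'(z)$. Define
\begin{equation}\label{eq:center}
x^*=(p,\ \psi^*,\ 1/t^*)\in X,\qquad V[k]=\frac{\norm{x[k]-x^*}^2}{2\epsilon}.
\end{equation}
We collect two small errors, the second order part of the drift and the effect of changing $\gamma$ to $\gamma^+$, in
\begin{equation}\label{eq:e}
e[k]=\Big(V[k+1]-V[k]-g^{\top}(x-x^*)\Big)+(\psi^*-j)\left(\frac1{\gamma^+}-\frac1\gamma\right).
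\end{equation}

\begin{lem}\label{lem:step}
On every sample path and for every task $k$,
\begin{equation}\label{eq:step}
T(\psi^*-\psi(z))+p^{\top}(Tz-R)\leq V[k]-V[k+1]+N[k]+e[k].
\end{equation}
\end{lem}

\begin{IEEEproof}
By \eqref{eq:score} and \eqref{eq:center},
\begin{align*}
g^{\top}x&=q^{\top}(T\theta-R)+jT-\frac{j}{\gamma^+}+s=T\psi(\theta)-\frac{j}{\gamma^+},\\
g^{\top}x^*&=p^{\top}(T\theta-R)+\psi^*T-\frac{\psi^*}{\gamma^+}+\frac{s}{t^*\gamma}.
\end{align*}
By the definitions of $N[k]$ and $e[k]$, the right side of \eqref{eq:step} is therefore
\begin{equation}\label{eq:identity}
g^{\top}(x^*-x)+\frac{\psi^*-j}{\gamma^+}-\frac{s}{t^*\gamma}=T(\psi^*-\psi(\theta))+p^{\top}(T\theta-R).
\end{equation}
By \eqref{eq:super}, replacing $\theta$ with $z$ cannot increase the last expression.
\end{IEEEproof}

\subsection{Performance over a block of tasks}

\begin{thm}\label{thm:main}
There is a constant $C$ such that, for every $\epsilon>0$ and every i.i.d. block $\{k_0,\ldots,k_0+m-1\}$, the layered algorithm satisfies
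$$\psi\left(\frac{\expect{R_{av}}}{\expect{T_{av}}}\right)\geq\psi^*-C\left(\epsilon+\frac{1}{\epsilon m}\right),$$
whatever the matrices before task $k_0$. In particular, the gap is at most $2C\epsilon$ when $m\geq1/\epsilon^2$.
\end{thm}

\begin{IEEEproof}
Choose $z=\expect{R_{av}}/\expect{T_{av}}$. This is a deterministic point of $\Theta$, used only in the analysis. Sum \eqref{eq:step} over the block and take expectations. The terms $p^{\top}(Tz-R)$ contribute zero by the choice of $z$, and the terms $N[k]$ contribute at most zero by Lemma~\ref{lem:score}. Thus
\begin{equation}\label{eq:block}
m\,\expect{T_{av}}\,(\psi^*-\psi(z))\leq\expect{V[k_0]-V[k_0+m]}+\sum_{k=k_0}^{k_0+m-1}\expect{e[k]}.
\end{equation}

Since $\psi$ is bounded, we may assume $\epsilon\leq1$. Lemma~\ref{lem:bounded} below bounds $\norm{x[k]}$ by a constant. It follows that $s$, $\norm{g}$, and $\psi^*-j$ are $O(1)$, and that $0\leq V[k]\leq O(1/\epsilon)$. By \eqref{eq:proj} and $|\gamma^+-\gamma|\leq\epsilon\norm{g}$,
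$$e[k]\leq\frac\epsilon2\norm{g}^2+\epsilon\, t_{max}^2\,|\psi^*-j|\,\norm{g}=O(\epsilon).$$
So the right side of \eqref{eq:block} is at most $O(1/\epsilon+m\epsilon)$. Divide by $m\,\expect{T_{av}}\geq m\,t_{min}$.
\end{IEEEproof}

\subsection{Bounding the virtual queues}

\begin{lem}\label{lem:bounded}
For $0<\epsilon\leq1$, one constant bounds $\norm{x[k]}$ for all $k$ and all sequences of task matrices.
\end{lem}

\begin{IEEEproof}
Suppose $q_i>\beta_i$. By \eqref{eq:super}, lowering $\theta_i$ by $h>0$ lowers $\psi(\theta)$ by at most $\beta_ih$, so it strictly improves the Layer 1 objective. Hence $\theta_i=\theta_{i,min}\leq R_i/T$, which gives $q_i^+\leq q_i$. By induction on $k$,
$$0\leq q_i[k]\leq\beta_i+t_{max}(\theta_{i,max}-\theta_{i,min}).$$

Consequently $s=T(a-j)$, where $a=\psi(\theta)-q^{\top}(\theta-R/T)$ satisfies $|a|\leq A$ for a constant $A$. Put $K=A+t_{max}/t_{min}^2$. We follow the sum $j+\gamma$, using $T/\gamma\geq t_{min}^2$ and $|j^+-j|\leq\epsilon t_{max}$.
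\begin{itemize}
\item If $j\geq K$, then $s/\gamma\leq-t_{max}$. Either $\gamma^+\leq\gamma-\epsilon t_{max}$, or else $\gamma^+=\gamma_{min}$ and $j^+-j=\epsilon(T-t_{max})\leq0$. In both cases $j^++\gamma^+\leq j+\gamma$.
\item If $j\leq-K$, then $s/\gamma\geq t_{max}$. Either $\gamma^+\geq\gamma+\epsilon t_{max}$, or else $\gamma^+=\gamma_{max}$ and $j^+-j=\epsilon(T-t_{min})\geq0$. In both cases $j^++\gamma^+\geq j+\gamma$.
\end{itemize}
The sum can therefore rise only when $j<K$ and fall only when $j>-K$. It starts at $\gamma_{max}$, so it never leaves $[-K-t_{max},\ K+t_{max}+\gamma_{max}]$. Since $\gamma\in[\gamma_{min},\gamma_{max}]$, this bounds $j$.
\end{IEEEproof}

This completes the proof of \eqref{eq:goal}.

\subsection{The explicit error terms}\label{sec:explicit}

The six error terms in \cite[Theorem 2]{neely-utility} also follow from \eqref{eq:block}. Let $L[k]=\frac12(J[k]^2+\norm{Q[k]}^2)$ and $\Delta[k]=L[k+1]-L[k]$. Let $b$ be any constant such that, on every task,
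\begin{equation}\label{eq:b}
\tfrac12(T-1/\gamma^+)^2+\tfrac12\norm{T\theta-R}^2\leq b.
\end{equation}
One choice is $b=\frac12(t_{max}-t_{min})^2+\frac12t_{max}^2\norm{\theta_{max}-\theta_{min}}^2$. As in \cite{neely-utility}, let $w_{max}$ be a deterministic bound on $|w[k]|$, where
$$w[k]=\frac1\gamma\left(\epsilon\Delta[k]-\epsilon b+\frac{\psi^*}{\gamma^+}-T\psi(\theta)\right).$$
For $\epsilon\leq1$, the pair $(q,j)$ is $O(1)$ and moves by $O(\epsilon)$ per task. So $\epsilon\Delta[k]=O(1)$, and $w_{max}$ can be taken to be a constant.

\begin{thm}\label{thm:explicit}
In the setting of Theorem~\ref{thm:main}, with $k_1=k_0+m$,
$$\psi\left(\frac{\expect{R_{av}}}{\expect{T_{av}}}\right)\geq\psi^*-\frac{1}{t_{min}}\left(\epsilon b+\frac{\epsilon w_{max}^2}{2}+\frac{\expect{D}}{m}\right),$$
where
$$D=\epsilon L[k_0]+\beta^{\top}Q[k_1]+|\psi^*|\,|J[k_1]-J[k_0]|+\frac{(\gamma[k_0-1]-1/t^*)^2}{2\epsilon}.$$
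\end{thm}

\begin{IEEEproof}
By \eqref{eq:block}, it is enough to show $V[k_0]-V[k_1]\leq D$ and $e[k]\leq\epsilon b+\epsilon w[k]^2/2$. The first follows from $0\leq p\leq\beta$, $Q[k]\geq0$, and the expansion
$$V[k]=\epsilon L[k]-p^{\top}Q[k]-\psi^*J[k]+\frac{(\gamma[k-1]-1/t^*)^2}{2\epsilon}+\frac{\norm{p}^2+(\psi^*)^2}{2\epsilon}.$$

For the second, put
$$\delta=\gamma^+-\gamma,\qquad \sigma=\epsilon b+q^{\top}(T\theta-R)+j(T-1/\gamma^+)-\epsilon\Delta[k].$$
Applying \eqref{eq:proj} to $(q,j)$ with center $0$ gives $\sigma\geq0$, and \eqref{eq:score} gives $\gamma w=(\psi^*-j)/\gamma^+-s-\sigma$. The clipping rules imply $Q[k+1]-Q[k]\geq T\theta-R$ and $(\delta-\epsilon s/\gamma)(\gamma^+-1/t^*)\leq0$. Using these two inequalities in the expansion of $V$ gives
$$V[k+1]-V[k]\leq g^{\top}(x-x^*)+\epsilon b-\sigma+\frac{s\delta}{\gamma}-\frac{\delta^2}{2\epsilon}.$$
Substitute this into \eqref{eq:e} and complete the square, as in \cite{neely-utility}:
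\begin{align*}
e[k]&\leq\epsilon b-\sigma+\frac\delta\gamma\left(s-\frac{\psi^*-j}{\gamma^+}\right)-\frac{\delta^2}{2\epsilon}\\
&=\epsilon b-\frac{\gamma^+}{\gamma}\sigma-\delta w-\frac{\delta^2}{2\epsilon}\ \leq\ \epsilon b+\frac{\epsilon w^2}{2}.
\end{align*}
\end{IEEEproof}

Theorem~\ref{thm:explicit} is the inequality of \cite[Theorem 2]{neely-utility} with two corrections, neither of which affects the rate. First, the statement there has $\gamma[k_0+m-1]$ where its own proof gives $\gamma[k_0-1]$. Second, that proof needs \eqref{eq:b}, which its closed formula for $b$ can violate. For example, take $\psi(\theta)=\theta$, durations in $[1,2]$, all rewards equal to $10$, and $T[1]=2$. The formula gives $b=1/2$, while $\frac12(T[1]\theta[1]-R[1])^2=50$.

\subsection{Optimality of the adaptation time}\label{sec:converse}

The matching converse is due to \cite{neely-jmlr}. For completeness, we apply the standard two-point argument to the example from that paper.

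Let $n=1$ and $\psi(\theta)=\theta$. With probability $\rho$, a task offers the rows $(2,3)$ and $(1,1)$. Otherwise it offers only $(1,3)$. Fix any algorithm that does not know $\rho$, and let $h\in[0,\rho]$ be the expected fraction of the first $m$ tasks on which it picks $(2,3)$. Then
$$\frac{\expect{R_{av}}}{\expect{T_{av}}}=2+\frac{1-2\rho}{1+h}.$$
Put $\lambda=1/(12\sqrt m)$, and let $h_\pm$ be the values of $h$ under $\rho=\frac12\pm\lambda$. For $\rho=\frac12-\lambda$ the optimum is at $h=0$, and the gap is at least $\frac\lambda2h_-$. For $\rho=\frac12+\lambda$ the optimum is at $h=\rho$, and the gap is at least $\frac\lambda2(\frac12-h_+)$.

The two laws of the task sequence have relative entropy $2m\lambda\log\frac{1+2\lambda}{1-2\lambda}\leq16m\lambda^2$. By Pinsker's inequality, total variation distance is at most the square root of half the relative entropy. Hence $|h_+-h_-|\leq\lambda\sqrt{8m}<\frac14$. The two gaps thus sum to at least $\lambda/8$, so one of them is at least $1/(192\sqrt m)$. A gap of $O(\epsilon)$ for all $\rho$ therefore requires $m=\Omega(1/\epsilon^2)$.

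\subsection{Sample path performance}

Lemma~\ref{lem:step} and the bounds on $V[k]$ and $e[k]$ hold for all $z\in\Theta$ at once, and $N[k]$ does not depend on $z$. We may therefore take the random point $z=R_{av}/T_{av}$. For $\epsilon\leq1$, summing \eqref{eq:step} gives
$$m\,T_{av}\left(\psi^*-\psi(R_{av}/T_{av})\right)\leq O(1/\epsilon+m\epsilon)+\sum_{k=k_0}^{k_0+m-1}N[k].$$
By Lemmas~\ref{lem:score} and~\ref{lem:bounded}, the $N[k]$ are supermartingale differences with $|N[k]|\leq c$ for a constant $c$. For $\eta\in(0,1)$, the Azuma--Hoeffding inequality says that their sum exceeds $c\sqrt{2m\log(1/\eta)}$ with probability at most $\eta$. So, with probability at least $1-\eta$,
$$\psi\left(\frac{R_{av}}{T_{av}}\right)\geq\psi^*-O\left(\epsilon+\frac1{\epsilon m}+\sqrt{\frac{\log(1/\eta)}{m}}\right).$$

\section{Conclusion}

The layered algorithm of \cite{neely-utility} is one projected iteration with stepsize $\epsilon$. Let $z$ be the reward rate it achieves on a block. The squared distance from its state to $(\psi'(z),\psi^*,1/t^*)$ telescopes to a bound on the utility gap, and the state is bounded for every sequence of tasks. These two facts give the optimal $O(1/\epsilon^2)$ adaptation time.

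\begin{thebibliography}{9}

\bibitem{neely-utility}
M. J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297, 2026.

\bibitem{neely-adaptive}
M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

\bibitem{sno-text}
M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{neely-jmlr}
M. J. Neely. Fast learning for renewal optimization in online task scheduling. \emph{Journal of Machine Learning Research}, 22(279):1--44, 2021. arXiv:2007.09532.

\bibitem{zinkevich}
M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc. International Conference on Machine Learning}, 2003.

\bibitem{njls}
A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

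\bibitem{huang-neely}
L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. \emph{IEEE Transactions on Automatic Control}, 2011. arXiv:0904.3795.

\bibitem{agrawal-devanur}
S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2015. arXiv:1410.7596.

\bibitem{yu-neely}
H. Yu and M. J. Neely. Learning aided optimization for energy harvesting devices with outdated state information. \emph{IEEE/ACM Transactions on Networking}, 2019. arXiv:1801.03572.

\end{thebibliography}

\end{document}
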